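# Trading Size for Loop Length in Bounded Model Checking with Temporal Answer Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Giordano, Martelli and Theseider Dupré verify action theories by evaluating a formula of Dynamic Linear Time Temporal Logic (DLTL) on a $k$-loop with a recursive logic program. The program has linear size per state and finds shortest counterexamples. We ask how small a Büchi automaton, or a CNF formula, can be if it may find counterexamples $t$ times later.

We give formulas of size $O(n)$ for which the smallest such automaton has $(n/t)^n\,2^{\pm O(n)}$ states, for $1\le t\le n$. For $t\le n/120$, the least treewidth of such a CNF is $\Theta(n\log(n/t))$ at a loop length exponential in $t$ and polynomial in $n$. For CNFs that are local in time, the same bound holds for the number of atoms per state, already at polynomial length. Thus, unlike in LTL, every construction of single-exponential automata delays some counterexamples by a linear factor.

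We also show that completeness does not require automata. A termination test need only allow quadratically many repetitions of a labelled state. This is optimal when until formulas are indexed by automata and the number of actions may grow.

**Keywords:** Answer Set Programming, Temporal Logic, Bounded Model Checking, Succinctness.

## 1 Introduction

Bounded model checking (BMC) looks for counterexamples that consist of a finite path and a back edge, and increases the length of the path until one is found (Biere et al. 2003). Its cost depends on two quantities: how much is stored at each state, and how long the path must be before the counterexample is recognized.

For LTL there is no conflict between them. Linear encodings that find shortest counterexamples exist both in Answer Set Programming (ASP) (Heljanko and Niemelä 2003) and in propositional logic (Biere et al. 2006). Giordano et al. (2013) extended the ASP encoding to DLTL (Henriksen and Thiagarajan 1999), where until is indexed by a regular program. Their predicate *sat* is defined by positive recursion around the loop, and keeps both properties. To obtain completeness, they proposed using the Büchi automaton of the formula instead, and later did so (Giordano et al. 2012).

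In this paper we ask what is lost by giving up the recursion. An automaton may have to go around a loop several times before its own run closes. We call the resulting factor in the bound the *stretch*, and we determine how size depends on stretch, for automata and for CNF formulas. In both cases, stretch $t$ only reduces the information per state from the order of $n\log n$ bits to the order of $n\log(n/t)$. The hard formulas use two actions, no fluents, and one program with a single iteration. The order of magnitude at $t=1$ is not the novelty here (see Section 7). The contribution is the whole trade-off, and in particular that linear size forces linear stretch.

The paper is organized as follows. Section 2 recalls DLTL and loops, and Section 3 defines stretch. Sections 4 and 5 give the upper and lower bounds. Section 6 obtains completeness without automata, and Section 7 discusses related work. The proofs are in the appendices.

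## 2 Dynamic Linear Time Temporal Logic and loops

Let $\Sigma$ be a finite set of actions. A *model* is an infinite word whose $i$-th letter consists of a valuation of the fluents and an action $a_i\in\Sigma$. Formulas are built from $\top$ and fluents by $\neg$, $\vee$ and until.

As in Section 7 of Giordano et al. (2013), an until formula has the form $\theta=\beta\,\mathcal U^{\mathcal A(q)}\gamma$. Here $\mathcal A$ is a finite automaton over $\Sigma$ without $\varepsilon$-moves, and $q$ is one of its states. A *witness* for $\theta$ at position $i$ is a run of $\mathcal A$ on $a_i\cdots a_{j-1}$, from $q$ to a final state, such that $\gamma$ holds at $j$ and $\beta$ holds at $i,\dots,j-1$. The formula holds at $i$ if it has a witness there. A regular program $\pi$ stands for an equivalent automaton. We put $\langle\pi\rangle\gamma=\top\,\mathcal U^\pi\gamma$ and $\Box\gamma=\neg\langle\Sigma^*\rangle\neg\gamma$.

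Let $\mathit{succ}(\theta,a)$ be the set of formulas $\beta\,\mathcal U^{\mathcal A(q')}\gamma$ such that $q'$ is an $a$-successor of $q$. We say that $\theta$ is *fulfilled* at $i$ if $q$ is final and $\gamma$ holds at $i$. Then $\theta$ holds at $i$ if and only if

$$\theta\text{ is fulfilled at }i,\quad\text{or}\quad\beta\text{ holds at }i\text{ and some }\theta'\in\mathit{succ}(\theta,a_i)\text{ holds at }i+1.\tag{1}$$

The *closure* of $\alpha$ consists of its subformulas and the formulas obtained from its until subformulas by changing the initial state. The size $|\alpha|$ counts the symbols of $\alpha$, the actions, and the states and transitions of the automata.

A *loop* is a pair $(u,v)$ of finite words, with $v$ non-empty. It has *cycle* $v$ and *length* $|uv|$, and it *represents* $uv^\omega$. A loop of length $k+1$ is a $k$-loop: its positions are $0,\dots,k$, and $k$ is followed by $|u|$. It is described by the *input atoms* $\mathit{holds}(f,i)$, $\mathit{occurs}(a,i)$ and $\mathit{next}(k,j)$.

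Logarithms are to base 2.

## 3 Encodings and their stretch

**Definition 1.** A nondeterministic, possibly generalized, Büchi automaton for $\alpha$ accepts exactly the models of $\alpha$. It has *stretch $t$* if every model of $\alpha$ represented by a loop of length $\ell$ has an accepting run whose sequence of (letter, state) pairs is represented by a loop of length at most $t\ell$.

This measures the delay suffered by BMC. Using $\ell$ fluents to mark the position, one can write a domain description whose only temporal answer set follows a given loop of length $\ell$. The predicate *sat* evaluates $\alpha$ on that loop directly, while a search in the product with the automaton must wait until a run closes.

A CNF over input atoms and auxiliary atoms *accepts* a loop if the assignment describing the loop extends to a satisfying assignment.

**Definition 2.** An *encoding of $\alpha$ for length $\ell$ with stretch $t$* is a CNF $E$ that reads loops of length $t\ell$ and has the following properties.

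- Every loop accepted by $E$ represents a model of $\alpha$.
- If a model of $\alpha$ is represented by a loop of length $\ell$, then $E$ accepts some loop representing it.

The encoding is free to choose where the back edge goes, and need not accept all models at length $t\ell$. We use two measures, neither of which restricts the number of clauses.

The *treewidth* of $E$ is that of the graph joining two atoms when they share a clause or are *occurs* atoms of the same position.

We call $E$ *local* if its atoms can be distributed among the positions $0,\dots,k$ so that each clause uses only the positions $i$, $i+1$ and $k$, for some $i$. Input atoms go to their own position, and $\mathit{next}(k,j)$ goes to $j$. The *width* is the largest number of atoms at a position. A local encoding of width $w$ has treewidth less than $3w$.

These notions apply equally to ground logic programs. The rules for *sat*, instantiated on the closure of $\alpha$ and with facts removed, are local and have width $O(|\alpha|)$. By Theorem 2 of Giordano et al. (2013), they have stretch 1.

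## 4 Translation to automata and to SAT

Equivalence (1) does not determine the truth values on a cycle, since until formulas may support each other without being fulfilled. ASP excludes this by minimality. Without minimality, we can give each true until formula a rank that counts how often its witness crosses the back edge. Repeating the cycle $t$ times divides the ranks by $t$.

**Theorem 1.** Let the closure of $\alpha$ contain $m$ until formulas, whose automata have at most $\kappa\ge1$ states each. Let $t\ge1$ and $d=\lceil\kappa/t\rceil$.

1. There is a Büchi automaton for $\alpha$ with stretch $t$ and at most $2(d+2)^{m+1}$ states.
2. For every $\ell$, there is a local encoding of $\alpha$ for length $\ell$ with stretch $t$. It has width $O(|\alpha|\log(d+1))$ and $O(t\ell\,|\alpha|\log(d+1))$ clauses.

The proof is in Appendix A. For LTL we have $\kappa\le2$, and we recover linear encodings with stretch 1.

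## 5 Lower bounds

Let $\Sigma=\{a,b\}$, $n\ge2$ and $L=n+3$. Define

$$\pi_n=\big(a;a;\Sigma^{n+1}\;+\;a;b;\Sigma^{n+2}\;+\;b;a;\Sigma^{n}\big)^*;b;b,\qquad\qquad\alpha_n=\Box\langle\pi_n\rangle\top .$$

The program has length $O(n)$, and a deterministic automaton with $n+6$ states. Think of a *thread* standing at a position $i$. It reads $a_ia_{i+1}$ and jumps ahead by $L$, $L+1$ or $L-1$ positions on $aa$, $ab$ or $ba$ respectively. On $bb$ it stops. The formula $\alpha_n$ says that every thread stops.

We build words from *blocks* of length $L$, and call the offsets $0,\dots,L-1$ *tracks*. All our blocks begin with $a$, so a thread moves from each block to the next.

- The block $a^L$ keeps every thread on its track.
- For $1\le x<L$, the block $T_x=a^xba^{L-x-1}$ exchanges tracks $x-1$ and $x$.
- The block $K=a^{n+1}bb$ stops track $n+1$, sends tracks $n$ and $n+2$ to $n+1$, and keeps the others.

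Every permutation $g$ of the tracks is performed by a word $w(g)$ of exactly $L^2$ blocks of the first two kinds. Permutations are composed from left to right, and $x^g$ is the image of $x$. The group $S_n$ permutes the tracks $0,\dots,n-1$ and fixes the others.

Let $Z=w(z)K$, where $z$ is the cycle $(0\;1\;\cdots\;n)$. We use two facts.

**(F1)** $Z$ sends track $y$ to $y+1$ for $0\le y\le n-2$. Every thread stops after finitely many repetitions of $Z$, since $n\mapsto0$, the tracks $n-1$ and $n+2$ go to $n+1$, and $n+1$ stops.

**(F2)** If a sequence of blocks $v$ contains exactly one $K$, then every loop representing $v^\omega$ has a cycle whose length is a multiple of $|v|$. Indeed, $bb$ occurs exactly once in each copy of $v$.

**Theorem 2.** Every generalized Büchi automaton for $\alpha_n$ with stretch $t$ has at least $n!/t^{n+1}$ states.

**Theorem 3.** There is a constant $C$ for which the following holds. Let $1\le t\le n$, let $\ell$ be a multiple of $n+3$, and let $E$ be an encoding of $\alpha_n$ for length $\ell$ with stretch $t$. Put

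$$\lambda=\frac n2\log\frac{n}{60\,t}-\log(2t).$$

1. If $E$ is local and $\ell\ge Cn^5$, then its width is at least $\lambda/6$.
2. If $\ell\ge C\,4^t\,t\,n^7$, then its treewidth is at least $\lambda/16-1$.

Both proofs are in Appendix B. Intuitively, when the cycle contains $s$ copies of a word, a thread meets a given copy only at every $s$-th track. An encoding therefore has to know the order of the tracks within each residue class modulo $s$, which is about $n\log(n/s)$ bits. Part 2 has an additional difficulty. An arbitrary CNF may compare the copies with each other, so one copy cannot be altered while the others are left alone.

For $\alpha_n$ we have $m=n+7$ and $\kappa=n+6$. Together with Theorem 1, this gives the trade-off.

**Corollary 1.** For $1\le t\le n$, the least number of states of a Büchi automaton for $\alpha_n$ with stretch $t$ is $(n/t)^n\,2^{\pm O(n)}$. For $t\le n/120$, and at the lengths given in Theorem 3, the least width and the least treewidth of an encoding with stretch $t$ are $\Theta(n\log(n/t))$.

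In particular, automata with $2^{O(n)}$ states need stretch $\Omega(n)$. So do encodings that have treewidth $O(n)$ at all lengths. The recursive predicate *sat* has width $O(n)$ and stretch 1.

## 6 Completeness without automata

The automaton was introduced to obtain completeness. We show that the atoms already present in the ASP encoding are enough.

Let $(W,I,T)$ be a finite transition system whose states are valuations, such as the one associated with a well-defined domain description. Let $\alpha$ be the conjunction of the constraints and the goal, with $m$ until formulas in its closure. The *type* of a position consists of its state and the closure formulas true at it, that is, of its *holds* and *sat* atoms.

**Theorem 4.**

1. If $\alpha$ holds on an infinite path from $I$, then it holds on such a path represented by a loop in which no type occurs more than $m^2+2$ times.
2. For every $r\ge1$ there is a satisfiable formula, with $r+1$ actions, no fluents and $m=3\cdot2^r$, such that every loop satisfying it has a single type and length at least $m^2/18$.

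The proof is in Appendix C. Part 1 gives a termination test. Suppose that no loop has been found up to bound $k$. Look for a path of $k+1$ states from $I$, labelled with sets of closure formulas, such that:

- the labels agree with the fluents, the Boolean connectives and (1);
- the first label contains $\alpha$;
- no labelled state occurs more than $m^2+2$ times.

If there is none, then no path satisfies $\alpha$. Otherwise the loop given by part 1 would either have been found already or have such a path as a prefix. The procedure stops by $k=(m^2+2)2^m|W|$, and it still returns shortest counterexamples. By part 2, the quadratic number of repetitions cannot be lowered in general.

## 7 Conclusions and related work

We have determined how size and stretch are related when the recursive evaluation of DLTL on a loop is replaced by an automaton or a CNF. For LTL the replacement loses nothing asymptotically, while for DLTL it must lose in one of the two measures.

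The closest work is that of Heljanko et al. (2006) on weak alternating automata. They give a linear SAT encoding that may miss shortest counterexamples, and a quadratic one that finds them. Biere et al. (2006) describe a similar choice for LTL with past operators. These are upper bounds at the two ends of the range. Theorem 3 shows that the loss of the linear encodings is unavoidable for regular programs, and quantifies it throughout the range. The ranks in Theorem 1 adapt level numberings (Janhunen 2006), and the marks adapt breakpoints (Miyano and Hayashi 1984).

Automata that preserve shortest counterexamples are called *tight* (Schuppan and Biere 2005). Jankola and Strejček (2024) give factorial upper and lower bounds for making a Büchi automaton tight. Theorem 2 allows any approximation factor, and is sharp up to $2^{O(n)}$. Its proof joins accepting cycles labelled by different permutations, an idea that goes back to Michel (1988).

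Hecher (2022) shows that translating normal programs to SAT raises treewidth by a logarithmic factor, and that this is necessary under the Exponential Time Hypothesis. Raz and Spieker (1995) proved that certifying that two matchings form a single cycle takes $\Omega(n\log\log n)$ bits of communication. Zhang (2026) has recently settled the nondeterministic communication complexity of connectivity. In view of these results, we claim no novelty for the order $n\log n$ at $t=1$. They concern exact recognition, whereas an encoding with stretch $t$ may reject most models, choose its back edge, and compare $t$ copies of its input. Our proof uses the commutator from Bochert's argument (Dixon and Mortimer 1996, Section 3.3) inside an interleaved product, as studied by Gowers and Viola (2015).

The proof of Theorem 4(1) fulfils eventualities one at a time, following Wolper (1983) and Sistla and Clarke (1985). The test relaxes the simple-path check used for LTL by Biere et al. (2006).

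Our results concern size, not solving time. We do not know whether Theorem 3(2) holds at polynomial length for all $t$. Nor do we know whether Theorem 4(2) holds for programs of linear length written as regular expressions.

## Appendix A

**Proof of Theorem 1.** Replace $\alpha$ by $\top\,\mathcal U^{\mathcal A(q)}\alpha$, where $\mathcal A$ has a single state, which is final, and no transitions. The new formula is equivalent to the old one, and its closure has $m+1$ until formulas.

Take a model and *marks* $\mu_i\in\{0,1\}$, infinitely many of which are 1. The step from $i$ to $i+1$ is marked if $\mu_i=1$. The *rank* of an until formula at $i$ is the least number of marked steps in a witness, or $\infty$ if there is no witness. The ranks satisfy

$$r(\theta,i)=\begin{cases}0&\text{if }\theta\text{ is fulfilled at }i,\\ \mu_i+\min\{r(\theta',i+1):\theta'\in\mathit{succ}(\theta,a_i)\}&\text{otherwise, if }\beta\text{ holds at }i,\\ \infty&\text{otherwise.}\end{cases}\tag{2}$$

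Here $\min\emptyset=\infty$. The truth values of $\beta$ and $\gamma$ are computed from the valuation, treating an until formula as true when its $r$-value is finite.

The ranks are the only solution of (2) in $\mathbb N\cup\{\infty\}$. To see this, assume by induction on nesting that $\beta$ and $\gamma$ are evaluated correctly. Backward induction along a witness shows that a solution $r$ is at most the rank. Conversely, if $r(\theta,i)$ is finite, follow successors that attain the minimum. The value never increases, and it decreases at each mark. We therefore reach a fulfilled formula, and obtain a witness with exactly $r(\theta,i)$ marked steps.

Now let $uv^\omega$ be a model of $\alpha$. Represent it by the loop with prefix of length $t|u|$ and cycle of length $t|v|$, and mark the traversals of the back edge. From position $|u|$ on, actions and truth values have period $|v|$. In that region, a shortest witness is never in the same automaton state at two positions congruent modulo $|v|$. It therefore makes fewer than $\kappa|v|$ steps there. As the marks are $t|v|$ steps apart, all finite ranks are at most $d$. The ranks and marks are represented by a loop of the same shape.

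(1) A state of the automaton consists of a mark and a vector in $\{0,\dots,d,\infty\}^{m+1}$. Transitions check (2). Initial states give $\alpha$ a finite value, and accepting states have mark 1. By uniqueness, only models of $\alpha$ are accepted.

Every model is accepted. Choose marked positions $i_1<i_2<\cdots$ so that each until formula true at a position up to $i_j$ has a witness ending before $i_{j+1}$. All finite ranks are then at most 1. The previous paragraph shows that the stretch is $t$.

(2) Store the ranks in binary at each position. At position $k$ store one more vector, which $\mathit{next}(k,j)$ forces to equal the vector at $j$. Impose (2), with $\mu_i=1$ only for $i=k$, and require $r(\alpha,0)\neq\infty$. The conditions at a position form a circuit of size $O(|\alpha|\log(d+1))$, which we convert to clauses with one atom per gate. Uniqueness gives the first property of Definition 2, and the bound on the ranks gives the second. ∎

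## Appendix B

**Proof of Theorem 2.** For $g\in S_n$ let $v_g=w(g)\,Z\,w(g^{-1})$. By (F1), $v_g^\omega$ is a model of $\alpha_n$. By (F2) and Definition 1, there are $s\le t$ and a reachable state $q$ lying on a cycle that is labelled $v_g^s$ and meets all acceptance sets. Choose such a pair $(q,s)$ for each $g$. Let $G$ be the set of permutations that receive a given pair.

On $\{0,\dots,n-1\}$, draw an edge from $x$ to $y$ if $y^g=x^g+s$ for some $g\in G$. By (F1), $v_g^s$ then carries a thread from track $x$ to track $y$. Suppose that this graph has a cycle. The corresponding words $v_g^s$ concatenate to a word $V$ that brings some thread back to its track. The automaton accepts a word that leads to $q$ and continues with $V^\omega$. In that word the thread never stops, a contradiction.

Hence the edges are increasing in some linear order $\prec$. A permutation $g\in G$ is determined by the colouring $x\mapsto x^g\bmod s$, because $x^g$ increases along $\prec$ within each colour. Thus $|G|\le s^n$. If $Q$ is the set of states, then $n!\le|Q|\cdot t\cdot t^n$. ∎

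We turn to Theorem 3. A *cell* is a word $w(y)\,B\,w(y^{-1})$, with $y\in S_n$ and $B\in\{a^L,T_1\}$. The two choices of $B$ differ at one position, the *switch* of the cell. When the switch is off, the cell performs the identity. When it is on, the cell performs a transposition, which can be any transposition in $S_n$ for a suitable $y$. The position of the switch does not depend on $y$.

We use words $v$ of length $\ell$ that consist of $N$ cells, then blocks $a^L$, and finally $Z$. We take $N=4n^2$ in part 1 and $N=160\cdot4^t\,t\,n^4$ in part 2. Such words exist when $C$ is large enough. In a loop of length $t\ell$, each switch $\sigma$ has $t$ *occurrences* $(\sigma,c)$, one in each copy $c=1,\dots,t$.

A *splitting* of $E$ consists of the following data:

- sets of atoms $V_0,\dots,V_4$;
- sets $I_1<I_2<I_3<I_4$ of $n^2$ switches each, ordered by position;
- a set $J\subseteq\{1,\dots,t\}$ containing $t$.

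We require that every atom and every clause lie within some $V_i$. We also require, for $\sigma\in I_i$, that both *occurs* atoms of $(\sigma,c)$ lie in $V_i$ if $c\in J$, and in $V_0$ otherwise. The *separator* is the set of atoms that belong to more than one $V_i$.

**Lemma 1.** In part 1, an encoding of width $w$ has a splitting whose separator has at most $6w$ atoms. In part 2, an encoding of treewidth $w$ has a splitting whose separator has at most $16(w+1)$ atoms.

*Proof.* In part 1, divide the cells of the last copy into four consecutive groups of $n^2$ cells. Let $p_0,\dots,p_3$ be the first positions of the groups, and $p_4$ the position after the last group. For $1\le i\le4$, let $V_i$ contain the atoms at positions $p_{i-1},\dots,p_i$ and $k$. Let $V_0$ contain the atoms at positions up to $p_0$ and from $p_4$ on. With $J=\{t\}$ this is a splitting, and its separator lies at the six positions $p_0,\dots,p_4,k$.

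In part 2, take a tree decomposition with bags of size at most $w+1$. After duplicating bags, we may assume that the tree is rooted and binary. We may also assume that each occurrence is assigned to a node of its own, whose bag contains its two *occurs* atoms. The *weight* of a set of nodes is the number of occurrences $(\sigma,t)$ assigned to it.

Let $M=2^{t+1}n^2$. Repeatedly detach a lowest subtree of weight at least $M$, and call the detached subtrees *parts*. Each part has weight less than $2M$, and the remainder has weight less than $M$. The number $P$ of parts therefore satisfies

$$P>\frac N{2M}-1\ge36\cdot2^t\,t\,n^2 .$$

At most $P$ edges were cut. Hence at least $P/2$ parts are incident with at most four cut edges. We keep only these.

If $(\sigma,t)$ lies in a part, the *pattern* of $\sigma$ is the set of all $c$ such that $(\sigma,c)$ lies in that part. There are $2^{t-1}$ possible patterns. In each part we can thus select $4n^2$ switches with a common pattern. At least $P/2^t\ge36tn^2$ parts have the same common pattern, which we call $J$.

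Two of these parts *conflict* if one contains an occurrence of a switch selected in the other. The switches selected in a part have $4tn^2$ occurrences, so the conflict graph has average degree at most $8tn^2$. Since $36tn^2\ge4(8tn^2+1)$, Turán's theorem gives four parts without conflicts.

Scan the selected switches of these four parts from left to right. The first part to contribute $n^2$ switches becomes $D_1$, and those switches form $I_1$. Restart the counts from that point with the remaining parts, and obtain $D_2,I_2$, and so on. In each round a remaining part loses fewer than $n^2$ switches, so all four rounds succeed.

Let $V_i$ be the union of the bags of $D_i$, and $V_0$ the union of the other bags. For $\sigma\in I_i$, the occurrence $(\sigma,c)$ lies in $D_i$ if $c\in J$. If $c\notin J$, it lies in none of the four parts. So we have a splitting. An atom of the separator belongs to both bags of an edge leaving some $D_i$, and there are at most 16 such edges. ∎

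Let $Y_s$ be the subgroup of $S_n$ that preserves each residue class modulo $s$.

**Lemma 2.** Let $1\le s\le n$, and let $R\subseteq S_n^3$ satisfy $|R|>2\,(60s/n)^{n/2}\,(n!)^3$. Then there are $(X_1,X_2,X_3)\in R$, a point $x$, and $g,h\in Y_s$ such that

$$(gX_1,gX_2,X_3)\in R,\qquad(X_1,hX_2,hX_3)\in R,$$

and $x$ is both the least point moved by $g$ and the greatest point moved by $h$.

*Proof.* For $X\in R$, let $A(X)$ be the set of points $x$ for which there is a $g\in Y_s$ that has least moved point $x$ and satisfies $(gX_1,gX_2,X_3)\in R$. Define $B(X)$ in the same way, using $h$ and greatest moved points.

The maps $X\mapsto(gX_1,gX_2,X_3)$ form a free action of $Y_s$. Fix an orbit, and identify it with $Y_s$ by choosing a base point. Suppose that distinct $y,y'\in Y_s$ both represent elements of $R$. The least $x$ with $x^y\ne x^{y'}$ is the least point moved by $y'y^{-1}$ and by its inverse. It therefore lies in the set $A$ of both elements.

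Consequently, the elements of $R$ in the orbit that have a given set $A$ are determined by their values on $A$. There are at most $\lceil n/s\rceil^{|A|}$ of them. Also, $|Y_s|\ge n!/s^n\ge(n/es)^n$. So the elements of $R$ with $|A(X)|\le n/2$ make up at most the fraction

$$2^n\left(\frac{2n}s\right)^{n/2}\left(\frac{es}n\right)^n=\left(\frac{8e^2s}n\right)^{n/2}\le\left(\frac{60s}n\right)^{n/2}$$

of each orbit, and hence of $S_n^3$. The same argument applies to $B(X)$. Some $X\in R$ thus has $|A(X)|>n/2$ and $|B(X)|>n/2$. Take $x\in A(X)\cap B(X)$. ∎

**Proof of Theorem 3.** By Lemma 1, it suffices to show that the separator $S$ of any splitting has at least $\lambda$ atoms. Suppose that $|S|<\lambda$.

List the transpositions $(i\;j)$, with $i<j<n$, in order of increasing $j$. Every element of $S_n$ is the product of a subsequence of this list. Choose the cells of each $I_i$ so that they realize the list. All other switches stay off. For each element of $S_n$, fix a setting of the switches of $I_i$ that performs it.

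For $X\in S_n^3$, let $v_X$ be the word in which $I_1,I_2,I_3,I_4$ perform, respectively,

$$X_1,\qquad X_1^{-1}X_2,\qquad X_2^{-1}X_3,\qquad X_3^{-1}.$$

Their product is the identity, so $v_X^\omega$ is a model of $\alpha_n$ by (F1). By (F2), $E$ accepts $(v_X^{t-s},v_X^s)$ for some $1\le s\le t$. Fix such an $s$ and a satisfying assignment $\nu_X$.

There is a set $R$ of triples that have the same $s$ and whose assignments agree on $S$, with

$$|R|\ge\frac{(n!)^3}{t\,2^{|S|}}>2\left(\frac{60t}n\right)^{n/2}(n!)^3 .$$

Take $X$, $x$, $g$ and $h$ from Lemma 2. Put $X'=(gX_1,gX_2,X_3)$ and $X''=(X_1,hX_2,hX_3)$. Let $\nu$ agree with $\nu_X$ on $V_0$, with $\nu_{X'}$ on $V_1\cup V_3$, and with $\nu_{X''}$ on $V_2\cup V_4$. This is well defined, because the three assignments agree on $S$. It satisfies $E$, because every clause lies within one $V_i$.

The three assignments have the same *next* atoms, and the same letters outside the occurrences of $I_1,\dots,I_4$. So $\nu$ describes a loop whose cycle consists of the last $s$ copies. A copy $c\notin J$ equals $v_X$. In a copy $c\in J$, the cells perform

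$$f=(gX_1)\,(X_1^{-1}hX_2)\,(X_2^{-1}g^{-1}X_3)\,(X_3^{-1}h^{-1})=ghg^{-1}h^{-1}.$$

Let $x_0=x^{h^{-1}}$. Then $x_0<x$ and $x_0\equiv x\pmod s$. We need two properties of $f$.

- Since $x^g>x$, the point $x^g$ is fixed by $h$. Hence $x^f=x_0$.
- If $x_0<y<x$, then $g$ fixes $y$. Moreover $y^h<x$, so $g$ fixes $y^h$ too. Hence $y^f=y$.

Consider the thread that enters copy $t$ on track $x$. This copy lies in the cycle and belongs to $J$. Its cells move the thread to $x_0$, and $Z$ moves it to $x_0+1$. While the track is strictly between $x_0$ and $x$, the cells of every copy leave it unchanged, and $Z$ increases it by one. After $x-x_0$ copies the thread is on track $x$ again. As $s$ divides $x-x_0$, it is again entering copy $t$.

The thread therefore never stops. So $E$ accepts a loop that does not satisfy $\alpha_n$, a contradiction. ∎

## Appendix C

**Proof of Theorem 4.** (1) Take a path satisfying $\alpha$. Its *steps* are the triples (type, action, type) that occur along it. The steps that occur infinitely often form a strongly connected graph $H$. Fix a type $x$ of $H$.

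A step $(y,a,y')$ *passes* an until formula $\theta\in y$ to $\theta'\in y'$ if $y$ contains the left argument of $\theta$ and $\theta'\in\mathit{succ}(\theta,a)$. By (1), each until formula in $y$ is either fulfilled in $y$ or passed on by every step leaving $y$.

Each until formula in a type of $H$ can be passed along some path of $H$ until it is fulfilled. To see this, take a witness from a sufficiently late occurrence of that type. A shortest such path repeats no pair (type, formula), so it visits each type at most $m$ times.

We build a walk from $x$ by treating the until formulas of $x$ in turn. Pass the current formula along the walk built so far. If it has not been fulfilled by the end, append a shortest path that fulfils the formula it has become. When all formulas are treated, return to $x$ by a simple path, or by a simple cycle if the walk is still empty.

Use this closed walk as the cycle of a loop. As the prefix, use a simple path of steps from the initial type to $x$. Each type occurs at most $m^2+2$ times, and the loop represents a path of the transition system from $I$.

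It remains to show, by induction on nesting, that the labels are the actual types. If an until formula has a witness, then backward induction with (1) puts it in the label. Conversely, an until formula in a label is passed on until it is fulfilled or the cycle starts again. In the second case it has become a formula of $x$, which is fulfilled during that traversal. In particular, $\alpha$ holds at position 0.

(2) Let $G=\mathbb Z_2^r$, with basis $e_1,\dots,e_r$, and let $N=2^r$. The actions are $b$ and $c_1,\dots,c_r$. The automaton $\mathcal A$ has the states of $G$ and further states $q_1,\dots,q_N$, of which only $q_N$ is final.

- The action $c_i$ sends $x\in G$ to $x+e_i$, and sends every $q_j$ to $e_i$.
- The action $b$ fixes every nonzero $x\in G$, sends $0$ to $q_1$, and sends $q_j$ to $q_{j+1}$ for $j<N$.

Let

$$\alpha=\bigwedge_{x\in G}\Box\langle\mathcal A(x)\rangle\top .$$

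Its closure has $m=3N$ until formulas. It is satisfied by repeating a closed tour of $G$ that executes $b^N$ at each element.

In a model of $\alpha$, the formula $\langle\mathcal A(x)\rangle\top$ holds everywhere for each $x\in G$. So does $\langle\mathcal A(q_j)\rangle\top$, since a run from $q_j$ reaches either $q_N$ or $G$. Thus there is only one type.

Let $uv^\omega$ be a model. For $i\ge|u|$, let $y_i$ be the sum of the vectors $e_j$ of the actions $c_j$ executed at positions $|u|,\dots,i-1$. As $G$ has exponent 2, the sequence $y_i$ has period $2|v|$.

The run that starts at position $|u|$ in state $x$ accepts only after reading a factor $b^N$ during which $y_i=x$. Such a factor must therefore exist for every $x\in G$. In particular, $v$ contains an action other than $b$, so each of these factors is shorter than $v$. Each of the $N$ values of $y_i$ thus occupies at least $N$ positions modulo $2|v|$. Hence $|v|\ge N^2/2=m^2/18$. ∎
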